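# Exact intersection rules for generalized sequential normal compactness

Claude

*Autonomous unpublished manuscript*

**Abstract.** To a set in a finite product of Banach spaces we attach a finite-dimensional cone that records all its generalized sequential normal compactness (GSNC) properties at a point. For finitely many locally closed sets satisfying a mixed qualification condition, we find the best bound on the cone of the intersection that follows from given bounds on the cones of the sets. This gives necessary and sufficient conditions for a GSNC intersection rule, and for the normal cone intersection rule, to hold for all such systems. In Asplund spaces, the resulting rules for intersections, sums and compositions contain those of Wang, Yang and Long, and need no strong partial compactness assumption.

*Mathematics Subject Classification.* 49J52, 49J53, 46B20.

*Key words.* Generalized sequential normal compactness, defect cone, limiting normal cone, coderivative, Asplund space.

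## 1. Introduction and preliminaries

In infinite dimensions, unit normals to a set may converge weak-star to zero, and the calculus of limiting normals needs hypotheses that restrict this behavior. The standard ones are sequential normal compactness and its partial variants [8, 9], whose own calculus is due to Mordukhovich and Wang [10]. They are unified by the GSNC property [14, 16], and directional variants appear in [6, 7]. The most general GSNC calculus known to us in Asplund spaces is that of Wang, Yang and Long [15]. It rests on an intersection rule for two sets from [14], recalled as Theorem 2.1 below.

Here we replace the sufficient conditions of that rule by exact ones, for any finite number of locally closed sets under a mixed qualification condition. In the spirit of measures of noncompactness, we record how much compactness is lost in each factor of the space. The main result, Theorem 2.7, determines which losses can occur for an intersection when those of the individual sets are confined to given cones. Theorem 2.8 then decides, by a finite computation, whether given GSNC assumptions imply a given GSNC conclusion. The main result also covers systems for which GSNC information alone is insufficient (Example 2.10). Necessity always refers to a class of systems, although one of the sets may be prescribed (Theorems 2.6 and 3.2).

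All spaces are real Banach spaces, and $B(x,r)$ is a closed ball. We work with finite products
$$X=\prod_{j\in J}X_j \tag{1.1}$$
under the maximum norm, writing $J_X,J_Y,J_Z$ when several products occur. For $x^*\in X^*$, let $|x^*|\in\mathbb R_+^J$ be the vector of the norms of its components. Its entries add up to $\|x^*\|$. The restriction of $d\in\mathbb R^J$ to $A\subset J$ is $d_A$. Put
$$J_0:=\{j\mid \dim X_j<\infty\},\qquad P:=\{d\in\mathbb R^J_+\mid d_{J_0}=0\}.$$
A *cone* is a nonempty set stable under multiplication by nonnegative numbers. It need not be closed or convex.

For $x\in\Omega\subset X$ and $\varepsilon\ge0$, the set $\widehat N_\varepsilon(x;\Omega)$ consists of those $x^*$ for which, given any $\varepsilon'>\varepsilon$, one has $\langle x^*,u-x\rangle\le\varepsilon'\|u-x\|$ for all $u\in\Omega$ near $x$. Write $\widehat N:=\widehat N_0$. A *normal sequence* for $\Omega$ at $\bar x\in\Omega$ is a bounded sequence
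$$x_k^*\in\widehat N_{\varepsilon_k}(x_k;\Omega),\qquad \Omega\ni x_k\to\bar x,\quad \varepsilon_k\to0 .$$
Normal sequences are stable under passing to subsequences, multiplying by bounded nonnegative scalars, and adding norm-null sequences.

The weak-star limits of normal sequences form the limiting normal cone $N(\bar x;\Omega)$. For $Q\subset J$, the limits $x^*$ attained with $|x_k^*-x^*|_Q\to0$ form the cone $N_Q(\bar x;\Omega)$. For $F\colon X\rightrightarrows Y$, the normal coderivative $D_N^*F(\bar x,\bar y)(y^*)$ is the set of $x^*$ with $(x^*,-y^*)\in N((\bar x,\bar y);\operatorname{gph}F)$. The mixed coderivative $D_M^*$ is obtained by using $N_{J_Y}$ instead of $N$.

**Definition 1.1.** The *defect cone* $\Delta(\bar x;\Omega)\subset P$ is the set of all limits of $|x_k^*|$, where $(x_k^*)$ is a weak-star null normal sequence for $\Omega$ at $\bar x$.

Following [15], $\Omega$ is *GSNC at $\bar x$ with respect to $A\subset J$ through $T\subset J$* if every weak-star null normal sequence with $|x_k^*|_T\to0$ satisfies $|x_k^*|_A\to0$. By passing to subsequences, this is equivalent to
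$$d\in\Delta(\bar x;\Omega),\ d_T=0\quad\Longrightarrow\quad d_A=0. \tag{1.2}$$
The case $T=J\setminus A$ is partial sequential normal compactness (PSNC) with respect to $A$, and the case $T=\emptyset$ is strong PSNC. Sequential normal compactness (SNC) means $\Delta(\bar x;\Omega)=\{0\}$.

**Definition 1.2.** A finite tuple $(d^i)$ in $\mathbb R_+^J$ is *balanced* if
$$d^i_j\le\sum_{l\ne i}d^l_j\quad\text{for all } i,j .$$
Cones $C_1,\dots,C_s\subset P$ are *independent* if the only balanced tuple in $C_1\times\dots\times C_s$ is zero. We put
$$C_1\boxplus\dots\boxplus C_s:=\{d\in P\mid (d,d^1,\dots,d^s)\text{ is balanced for some }d^i\in C_i\}.$$

Two cones are independent exactly when $C_1\cap C_2=\{0\}$. In each coordinate, $\boxplus$ is the addition of Viro's triangle hyperfield [13].

Sets $\Omega_1,\dots,\Omega_s$ satisfy the *mixed qualification condition* at $\bar x$ with respect to $Q\subset J$ if, for all normal sequences $x_{ik}^*\xrightarrow{w^*}x_i^*$ for $\Omega_i$ at $\bar x$,
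$$\sum_i x_i^*=0,\quad \Big|\sum_i x_{ik}^*\Big|_Q\to0\qquad\Longrightarrow\qquad x_1^*=\dots=x_s^*=0 .$$
For two sets this is the condition of [10]. Its weakest case, $Q=J$, is the *limiting qualification condition*. It holds for every $Q$ if all but one of the cones $N(\bar x;\Omega_i)$ are $\{0\}$.

A multifunction $S$ is *inner semicompact* at $\bar x$ if, whenever $x_k\to\bar x$ and $S(x_k)\neq\emptyset$, some selection $y_k\in S(x_k)$ has a convergent subsequence.

We use Ekeland's principle, elementary convex analysis, and the following facts.

**(F1)** Finite products of Asplund spaces are Asplund. Bounded sequences in the dual of an Asplund space have weak-star convergent subsequences [8].

**(F2)** Let $w$ minimize a convex Lipschitz function $g$ over a closed subset $M$ of an Asplund space. For each $\delta>0$ there are $w'\in B(w,\delta)$ and $w''\in M\cap B(w,\delta)$ such that $\partial g(w')+\widehat N(w'';M)$ contains an element of norm at most $\delta$. This is a case of Fabian's fuzzy sum rule [4], [8, Theorem 2.33].

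**(F3)** The dual of an infinite-dimensional Banach space contains a weak-star null sequence of unit vectors (Josefson–Nissenzweig; see [3, Chapter XII]). Hence for each $d\in P$ there is a weak-star null sequence with $|x_k^*|=d$ for all $k$.

**(F4)** A non-Asplund space has an equivalent norm $p$ such that, for some $\delta>0$ and all $x$,
$$\limsup_{h\to0}\frac{p(x+h)+p(x-h)-2p(x)}{p(h)}\ge\delta ;$$
see [2, Theorem I.5.3].

Section 2 contains the GSNC calculus and the converses for intersections. Section 3 treats normal cones and coderivatives.

## 2. Defect cones and GSNC

Our starting point is the following result.

**Theorem 2.1** ([14]; [15, Theorem 2.1]). *Let $X$ be Asplund and let $\Omega_1,\Omega_2$ be closed around a common point $\bar x$. Let $J_{i1},J_{i2}\subset J$ be disjoint $(i=1,2)$, with $J_{11}\cup J_{21}=J$. Assume that, at $\bar x$:*

(i) *each $\Omega_i$ is GSNC with respect to $J_{i1}$ through $J_{i2}$;*

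(ii) *$\Omega_1$ is strongly PSNC with respect to $J_{22}$, or $\Omega_2$ is so with respect to $J_{12}$;*

(iii) *the mixed qualification condition holds with respect to $J_{12}\cup J_{22}$.*

*Then the intersection is GSNC at $\bar x$ with respect to $J_{11}\cap J_{21}$ through $J_{12}\cup J_{22}$.*

From now on $s\ge2$, and $\Omega:=\Omega_1\cap\dots\cap\Omega_s$ whenever a system of sets is given. We first need the fuzzy intersection rule [8, Lemma 3.1] for several sets and $\varepsilon$-normals. A proof is included for completeness.

**Lemma 2.2.** *Let $X$ be Asplund, let the sets $\Omega_i$ be closed around $x\in\Omega$, and let $x^*\in\widehat N_\varepsilon(x;\Omega)$ and $\gamma>0$. There are $\lambda\ge0$, $x_i\in\Omega_i\cap B(x,\gamma)$ and $v_i^*\in\widehat N_\gamma(x_i;\Omega_i)$ such that*
$$\lambda+\sum_i\|v_i^*\|=1,\qquad \Big\|\lambda x^*-\sum_i v_i^*\Big\|\le\varepsilon+2\gamma .$$

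*Proof.* Choose $r\in(0,\gamma)$ so that each $\Omega_i\cap B(x,r)$ is closed and
$$\varphi(u):=(\varepsilon+\gamma)\|u-x\|-\langle x^*,u-x\rangle\ge0\quad\text{on }\Omega\cap B(x,r).$$
Put $t=r/3$. The convex Lipschitz function
$$f(u_0,\dots,u_s):=\max\{\varphi(u_0)+t^2,\ \|u_1-u_0\|,\dots,\|u_s-u_0\|\}$$
is positive on $M:=B(x,r)\times\prod_i(\Omega_i\cap B(x,r))$ and equals $t^2$ at $(x,\dots,x)$. Ekeland's principle gives $w\in M$, within $t$ of that point, which minimizes $f+t\|\cdot-w\|$ on $M$.

Apply (F2) with $\delta\le t$ so small that $f>0$ on $B(w,\delta)$. The point $w''=(x_0,\dots,x_s)$ is within $2t<r$ of $(x,\dots,x)$. Thus there is $\xi\in\partial f(w')$ such that $-\xi$ is within $2t<\gamma$ of
$$\widehat N(w'';M)=\{0\}\times\prod_{i}\widehat N(x_i;\Omega_i).$$
Since $f(w')>0$, every norm term active at $w'$ is nonzero, and subgradients of the norm at nonzero points have norm one. The convex maximum rule therefore gives
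$$\xi=\Big(\lambda q^*+\sum_i v_i^*,-v_1^*,\dots,-v_s^*\Big),\qquad \lambda\ge0,\quad\lambda+\sum_i\|v_i^*\|=1,$$
where $q^*$ is a subgradient of $\varphi$. As $\|q^*+x^*\|\le\varepsilon+\gamma$, the assertions follow. □

**Theorem 2.3.** *Let $X$ be Asplund, let the sets $\Omega_i$ be closed around $\bar x\in\Omega$, and let $Q\subset J$. Assume that:*

(i) *the cones $\Delta(\bar x;\Omega_1),\dots,\Delta(\bar x;\Omega_s)$ are independent;*

(ii) *the mixed qualification condition holds at $\bar x$ with respect to $Q$.*

*Then the following hold.*

(a) *Every normal sequence for $\Omega$ at $\bar x$ has a subsequence of the form $\sum_i x_{ik}^*$, where $(x_{ik}^*)_k$ is a weak-star convergent normal sequence for $\Omega_i$ at $\bar x$.*

(b) *Every $d\in\Delta(\bar x;\Omega)$ with $d_Q=0$ lies in $\Delta(\bar x;\Omega_1)\boxplus\dots\boxplus\Delta(\bar x;\Omega_s)$.*

*Proof.* As in [9, 10], the point is to exclude a vanishing multiplier. Apply Lemma 2.2 with $\gamma=1/k$ to the terms of a normal sequence $(x_k^*)$, for large $k$. We obtain $\lambda_k\ge0$ and normal sequences $(v_{ik}^*)_k$ for $\Omega_i$ with
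$$\lambda_k+\sum_i\|v_{ik}^*\|=1,\qquad \Big\|\lambda_kx_k^*-\sum_iv_{ik}^*\Big\|\to0 .$$
By (F1) we may assume that $\lambda_k\to\lambda$, $v_{ik}^*\xrightarrow{w^*}v_i^*$ and $|v_{ik}^*|\to b^i$.

Suppose that $\lambda=0$. Then $\|\sum_iv_{ik}^*\|\to0$, so (ii) gives $v_i^*=0$, and $b^i\in\Delta(\bar x;\Omega_i)$ for all $i$. The tuple $(b^i)$ is balanced by the triangle inequality, and its entries add up to one. This contradicts (i). Hence $\lambda>0$. To obtain (a), take $x_{ik}^*=v_{ik}^*/\lambda_k$ and add the norm-null error to the first summand.

For (b), let $(x_k^*)$ be a weak-star null normal sequence with $|x_k^*|\to d$, and split it as in (a). Since $d_Q=0$, all summands are weak-star null by (ii). Along a subsequence, $|x_{ik}^*|\to d^i\in\Delta(\bar x;\Omega_i)$, and $(d,d^1,\dots,d^s)$ is balanced. □

We turn to the converse, which holds in all Banach spaces. The first lemma realizes balanced tuples by functionals. The second builds sets whose normals are asymptotically parallel to prescribed functionals.

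**Lemma 2.4.** *Let $(d^0,\dots,d^s)$ be a balanced tuple in $P$, and let $(x_{1k}^*)$ be weak-star null with $|x_{1k}^*|=d^1$. There are weak-star null sequences $(x_{ik}^*)_k$, $i=0,2,\dots,s$, with $|x_{ik}^*|=d^i$ and $x_{0k}^*=\sum_{i=1}^s x_{ik}^*$.*

*Proof.* First let $y$ be a vector in a normed plane, and let $(\|y\|,a_1,\dots,a_n)$ be a balanced tuple of numbers. We claim that $y$ is a sum of vectors of norms $a_1,\dots,a_n$.

This is clear for $n=1$. For $n>1$, let $\mu$ and $\sigma$ be the maximum and the sum of $a_1,\dots,a_{n-1}$. As $v$ runs over the connected sphere of radius $a_n$, the number $\|y-v\|$ fills the interval
$$\big[\,\big|\|y\|-a_n\big|,\ \|y\|+a_n\big].$$
The tuple $(t,a_1,\dots,a_{n-1})$ is balanced exactly for $t\in[\max\{0,2\mu-\sigma\},\sigma]$. The two intervals meet, because the original tuple is balanced. Choose $v$ with $\|y-v\|$ in both, and apply induction to $y-v$.

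The lemma can be proved one factor at a time, and it is trivial in finite-dimensional factors. So let $X$ consist of one infinite-dimensional factor. Write $x_{1k}^*=d^1f_k^*$ with $(f_k^*)$ a weak-star null sequence of unit vectors, using (F3) if $d^1=0$. Choose unit vectors $z_k$ and indices $l(k)>k$ with
$$\langle f_k^*,z_k\rangle\ge\tfrac12,\qquad |\langle f_{l(k)}^*,z_k\rangle|\le\tfrac14 .$$
If $\|\alpha f_k^*+\beta f_{l(k)}^*\|\le1$, then $|\beta|\le1+|\alpha|$ and $|\alpha|/2\le1+|\beta|/4$. Hence $|\alpha|\le5$ and $|\beta|\le6$. It follows that $E_k:=\operatorname{span}\{f_k^*,f_{l(k)}^*\}$ is a plane and that every bounded sequence $y_k^*\in E_k$ is weak-star null. The claim, applied in $E_k$, gives a representation $x_{1k}^*=x_{0k}^*-\sum_{i\ge2}x_{ik}^*$ with the required norms. □

**Lemma 2.5.** *Let $r_k>0$ and $0<\eta_k\le1/12$, with $\eta_k\to0$. Suppose that either $x_k=\bar x$ for all $k$, or $0<\|x_{k+1}-\bar x\|\le\|x_k-\bar x\|/4$ for all $k$. There are $\rho_k\in(0,r_k]$, tending to zero, with the following property. For every sequence of unit functionals $(e_k^*)$ there is a closed set $\Theta$, containing $\bar x$ and all $x_k$, such that:*

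(a) *$\langle e_k^*,x-x_k\rangle\le\eta_k(\rho_k-2\|x-x_k\|)$ for all $x\in\Theta\cap B(x_k,\rho_k)$;*

(b) *every normal sequence for $\Theta$ at $\bar x$ has a subsequence $(w_n^*)$ with $\|w_n^*-te_{k_n}^*\|\to0$ for some $t\in\mathbb R$ and $k_n\to\infty$.*

*Proof.* For radii to be chosen, define the open sets
$$U_k:=x_k+\big\{h\ \big|\ \eta_k(\rho_k-2\|h\|)<\langle e_k^*,h\rangle<2\rho_k-3\eta_k\|h\|\big\}, \tag{2.1}$$
and let $\Theta:=X\setminus\bigcup_kU_k$. The inequalities in (2.1) imply
$$\eta_k\rho_k/2<\|h\|<2\rho_k/\eta_k .$$
We can therefore choose the $\rho_k$ successively, independently of $(e_k^*)$, so that
$$U_k\subset A_k:=\{x\mid\alpha_k\le\|x-\bar x\|\le\beta_k\},\qquad 0<\beta_{k+1}<\alpha_k,\quad\beta_k\to0 .$$
In the first case take $\alpha_k=\eta_k\rho_k/2$ and $\beta_k=2\rho_k/\eta_k$, with $\rho_k$ decreasing fast enough. In the second take $\alpha_k=\|x_k-\bar x\|/2$ and $\beta_k=3\alpha_k$, and require $2\rho_k/\eta_k\le\alpha_k$. In both cases $\Theta$ contains $\bar x$ and all $x_k$.

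The second inequality in (2.1) holds whenever $\|h\|\le\rho_k$. So the first fails at every point of $\Theta\cap B(x_k,\rho_k)$, which is (a).

For (b), let $w^*\in\widehat N_\varepsilon(x;\Theta)$. Suppose first that $x$ lies in no $A_k$. Then either $x$ is interior to $\Theta$, or $x=\bar x$ and $\Theta$ contains arbitrarily small spheres centered at $x$. In both cases $\|w^*\|\le\varepsilon$.

Now let $x=x_k+h\in A_k$. Near $x$, the set $\Theta$ coincides with $X\setminus U_k$. One of the inequalities in (2.1) fails at $h$. Put $\sigma=-1$ if the first fails, and $\sigma=1$ otherwise. The same inequality then fails at $h+v$ for every $v$ in the cone
$$K:=\{v\mid\sigma\langle e_k^*,v\rangle\ge3\eta_k\|v\|\}.$$
Hence $\langle w^*,v\rangle\le\varepsilon\|v\|$ on $K$. Take a unit vector $z$ with $\sigma\langle e_k^*,z\rangle\ge1/2$. If $y\in\ker e_k^*$ and $\|y\|\le1$, then $y+12\eta_kz$ has norm at most $2$ and lies in $K$. By the Hahn–Banach theorem,
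$$\operatorname{dist}(w^*,\mathbb Re_k^*)=\big\|w^*|_{\ker e_k^*}\big\|\le2\varepsilon+12\eta_k\|w^*\|. \tag{2.2}$$

Consider now a normal sequence. If infinitely many of its base points lie in no $A_k$, then (b) holds with $t=0$. Otherwise the base points eventually lie in sets $A_{k_n}$ with $k_n\to\infty$, and (b) follows from (2.2) and boundedness. □

We shall use Ekeland's principle in the following form.

**(E)** Let $x\in\Lambda$ and $\theta,\rho>0$. If $\Lambda\cap B(x,\rho)$ is closed and $\langle y^*,\cdot-x\rangle\le\theta\rho$ on it, then $y^*\in\widehat N_{2\theta}(u;\Lambda)$ for some $u\in\Lambda\cap B(x,\rho/2)$.

**Theorem 2.6.** *Let $X$ be any product (1.1), and let $\Omega_1$ be closed around $\bar x\in\Omega_1$. Let $(d^0,\dots,d^s)$ be a balanced tuple in $P$ with $d^1\in\Delta(\bar x;\Omega_1)$. There are closed sets $\Omega_2,\dots,\Omega_s$ containing $\bar x$ such that*
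$$N(\bar x;\Omega_i)=\{0\},\qquad\Delta(\bar x;\Omega_i)\subset\mathbb R_+d^i\qquad(i\ge2), \tag{2.3}$$
*and $d^0\in\Delta(\bar x;\Omega)$. If $d^0=0$ and the tuple is nonzero, the sets can be chosen so that, in addition,*
$$N(\bar x;\Omega)=X^*,\qquad\Delta(\bar x;\Omega)=P .$$

*Proof.* Put $c_i=\sum_jd^i_j$ and $c=c_2+\dots+c_s$. If $c=0$, then $d^0=d^1$, the last assertion is vacuous, and we take $\Omega_i=X$ for $i\ge2$. Assume that $c>0$.

Choose a weak-star null normal sequence $x_{1k}^*\in\widehat N_{\varepsilon_k}(x_k;\Omega_1)$ with $\varepsilon_k>0$ and $|x_{1k}^*|=d^1$. Equality can be arranged by rescaling the components, which is a norm-null change. Put $\eta_k=4\varepsilon_k/c$, and pass to a subsequence satisfying the assumptions of Lemma 2.5. Choose $r_k>0$ so that $\Omega_1\cap B(x_k,r_k)$ is closed and
$$\langle x_{1k}^*,x-x_k\rangle\le2\varepsilon_k\|x-x_k\|\quad\text{on }\Omega_1\cap B(x_k,r_k). \tag{2.4}$$

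Take $x_{ik}^*$ from Lemma 2.4 and $\rho_k$ from Lemma 2.5. For $i\ge2$ with $c_i>0$, let $\Omega_i$ be the set associated with $e_k^*=x_{ik}^*/c_i$. For the remaining $i\ge2$, let $\Omega_i=X$. Lemma 2.5(b) gives (2.3).

The set $M_k:=\Omega\cap B(x_k,\rho_k)$ is closed and contains $x_k$. Multiply the inequalities of Lemma 2.5(a) by $c_i$ and add them to (2.4). This gives
$$\langle x_{0k}^*,x-x_k\rangle\le2\varepsilon_k\big(2\rho_k-3\|x-x_k\|\big)\quad\text{on }M_k. \tag{2.5}$$
By (E) with $\theta=4\varepsilon_k$, the sequence $(x_{0k}^*)$ is normal for $\Omega$ at $\bar x$. Thus $d^0\in\Delta(\bar x;\Omega)$.

If $d^0=0$, then $x_{0k}^*=0$, and (2.5) gives $M_k\subset B(x_k,2\rho_k/3)$. So $\Omega$ coincides with $M_k$ near every point of $M_k$. For any bounded sequence $(y_k^*)$, Ekeland's principle on the bounded closed set $M_k$ provides $u_k\in M_k$ with
$$y_k^*\in\widehat N_{1/k}(u_k;M_k)=\widehat N_{1/k}(u_k;\Omega).$$
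Every bounded sequence is therefore normal for $\Omega$ at $\bar x$. Together with (F3), this proves the last assertion. □

We can now prove the main result. Fix $\bar x\in X$, a set $Q\subset J$, and cones $C_1,\dots,C_s\subset P$. Call a system $\Omega_1,\dots,\Omega_s$ *admissible* if its sets contain $\bar x$, are closed around $\bar x$, satisfy the mixed qualification condition there with respect to $Q$, and obey $\Delta(\bar x;\Omega_i)\subset C_i$.

**Theorem 2.7.** *Let $X$ be any product (1.1).*

(a) *If $X$ is Asplund and $C_1,\dots,C_s$ are independent, then*
$$\bigcup_{\text{admissible systems}}\Delta(\bar x;\Omega)=(C_1\boxplus\dots\boxplus C_s)\cup\{d\in P\mid d_Q\ne0\}. \tag{2.6}$$

(b) *In every other case there is an admissible system with*
$$\Delta(\bar x;\Omega)=P,\qquad N(\bar x;\Omega)=X^*\ne\sum_iN(\bar x;\Omega_i).$$

*Proof.* The inclusion $\subset$ in (2.6) is Theorem 2.3(b). The rest is proved in three steps.

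*Step 1: balanced tuples.* Let $(d^0,\dots,d^s)$ be balanced, with $d^i\in C_i$ for $i\ge1$. Apply Theorem 2.6 to the set $X$ and the triple $(d^1,0,d^1)$. It gives a closed set with normal cone $\{0\}$ and defect cone $\mathbb R_+d^1$ at $\bar x$. Call this set $\Omega_1$, and apply Theorem 2.6 to it and the full tuple. All normal cones $N(\bar x;\Omega_i)$ are $\{0\}$, so the resulting system is admissible, and $d^0\in\Delta(\bar x;\Omega)$.

Thus the union in (2.6) contains $C_1\boxplus\dots\boxplus C_s$. If the cones are not independent, a nonzero tuple with $d^0=0$ proves (b).

*Step 2: vectors $d\in P$ with $d_Q\ne0$.* Take a weak-star null sequence with $|y_k^*|=d$, and take $u^*$ with $\|u^*\|>\sum_jd_j$. Put $g_k^*=u^*+y_k^*$. We may assume that $\|g_k^*\|$ converges, necessarily to a positive limit. Let $\Omega_1$ be given by Lemma 2.5 for $x_k=\bar x$, $r_k=1$, $\eta_k=1/(12k)$ and $e_k^*=g_k^*/\|g_k^*\|$. Put
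$$\Omega_2=\{x\mid\langle u^*,x-\bar x\rangle\ge0\},\qquad\Omega_i=X\quad(i>2).$$
Since $\Omega_2+\ker u^*=\Omega_2$, every $\varepsilon$-normal to $\Omega_2$ is within $\varepsilon$ of $\mathbb Ru^*$. So, along a common subsequence and up to norm-null errors, any normal sequences for these sets have the forms
$$t(u^*+y_{k_n}^*),\qquad\tau u^*,\qquad0,\ \dots,\ 0 .$$
It follows that all the defect cones are $\{0\}$. The premises of the qualification condition force $t+\tau=0$ and $|t|d_Q=0$, hence $t=\tau=0$. The system is therefore admissible.

On $\Omega\cap B(\bar x,\rho_k)$ we have
$$\langle y_k^*,x-\bar x\rangle\le\langle g_k^*,x-\bar x\rangle\le\|g_k^*\|\eta_k\rho_k .$$
By (E), $d\in\Delta(\bar x;\Omega)$. This completes (a).

*Step 3: non-Asplund spaces.* We use a rough norm, as Fabian and Mordukhovich [5] did to characterize Asplund spaces. Take $p$ and $\delta$ from (F4), and let $p^*$ be the dual norm. Normal sequences are unaffected by renorming, so we compute $\varepsilon$-normals using $p$. After a translation, assume that $p(\bar x)=1$. The closed sets
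$$\Omega_1=\{p\ge1\},\qquad\Omega_2=\operatorname{conv}(\{\bar x\}\cup\{p\le1/2\}),\qquad\Omega_i=X\quad(i>2)$$
have intersection $\{\bar x\}$. Hence $N(\bar x;\Omega)=X^*$ and $\Delta(\bar x;\Omega)=P$.

Let $p(x)=1$ and $x^*\in\widehat N_\varepsilon(x;\Omega_1)$. Put $\mu=-\langle x^*,x\rangle$ and $\theta(h)=p(x+h)-1$, so that $|\theta(h)|\le p(h)$. Testing with $tx$, $t>1$, gives $\mu\ge-\varepsilon$. Testing with $(x+h)/p(x+h)$ gives, for $\varepsilon'>\varepsilon$ and small $h$,
$$\langle x^*,h\rangle+\mu\theta(h)\le2\varepsilon'p(h).$$
Adding the inequalities for $h$ and $-h$ and using (F4), we get $\mu\le4\varepsilon/\delta$. The displayed inequality also gives $p^*(x^*)\le2\varepsilon+|\mu|$. At interior points, $\varepsilon$-normals have norm at most $\varepsilon$. Hence all normal sequences for $\Omega_1$ are norm-null, and its normal and defect cones are $\{0\}$.

If $x^*\in\widehat N_\varepsilon(x;\Omega_2)$, convexity gives $\langle x^*,u-x\rangle\le2\varepsilon$ for all $u\in\Omega_2$. Therefore
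$$p^*(x^*)/2\le\langle x^*,x\rangle+2\varepsilon .$$
Consequently $\Delta(\bar x;\Omega_2)=\{0\}$, and every element of $N(\bar x;\Omega_2)$ is nonnegative at $\bar x$. The system is admissible and satisfies (b). □

We next specialize to assumptions of GSNC type. For each $i$, let $\mathcal H_i$ be any family of pairs $(A',T')$ of subsets of $J$. A set *satisfies $\mathcal H_i$* if it is GSNC at $\bar x$ with respect to $A'$ through $T'$ for every such pair. For $T\subset J$, let $Z_1(T),\dots,Z_s(T)$ be the smallest subsets of $J$ that contain $J_0$ and obey two rules:

**(R1)** if $(A',T')\in\mathcal H_i$ and $T'\subset Z_i$, then $A'\subset Z_i$;

**(R2)** if $j\in T$ and $j\in Z_l$ for all $l\ne i$, then $j\in Z_i$.

These sets are found by the usual forward chaining for Horn rules, with at most $s|J|$ enlargements. A GSNC conclusion with respect to $A$ through $T$ holds for every set when $A\subset T\cup J_0$, so we exclude that case.

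**Theorem 2.8.** *Let $X$ be any product (1.1), and let $A,T,Q\subset J$ with $A\not\subset T\cup J_0$. The following are equivalent.*

(a) *Whenever sets $\Omega_i$ are closed around a common point $\bar x$, satisfy $\mathcal H_i$, and satisfy the mixed qualification condition with respect to $Q$, their intersection is GSNC at $\bar x$ with respect to $A$ through $T$.*

(b) *$X$ is Asplund, $Q\subset T\cup J_0$, and for every $i$,*
$$Z_i(J)=J\qquad\text{and}\qquad A\setminus T\subset Z_i(T).$$

*Proof.* By (1.2), a set satisfies $\mathcal H_i$ exactly when its defect cone lies in
$$C_i:=\{d\in P\mid d_{T'}=0\Rightarrow d_{A'}=0\ \text{ for all }(A',T')\in\mathcal H_i\}.$$
Let $(d,d^1,\dots,d^s)$ be balanced, with $d^i\in C_i$ and $d_T=0$. The zero sets of the $d^i$ contain $J_0$ and obey (R1) and (R2). Hence $d^i$ vanishes on $Z_i(T)$, and $d$ vanishes on
$$W:=T\cup\bigcap_iZ_i(T).$$

Conversely, let $d^i$ be the indicator vector of $J\setminus Z_i(T)$. It belongs to $C_i$ by (R1). Put $d_j=0$ for $j\in T$ and $d_j=\sum_id^i_j$ otherwise. For $j\in T$, (R2) shows that the number of indices $i$ with $d^i_j=1$ is not one. So $(d,d^1,\dots,d^s)$ is balanced, and the zero set of $d$ is exactly $W$. With $J$ in place of $T$, these two observations show that the $C_i$ are independent if and only if all $Z_i(J)=J$.

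Assertion (a) says that no admissible intersection has a defect vector $d$ with $d_T=0$ and $d_A\ne0$. The indicator vector of $J\setminus(T\cup J_0)$ has these two properties. By Theorem 2.7, it occurs if $X$ is not Asplund, if the cones are not independent, or if $Q\not\subset T\cup J_0$. In the remaining case, (2.6) shows that the vectors with $d_T=0$ that occur are exactly those in $C_1\boxplus\dots\boxplus C_s$. Then (a) is equivalent to $A\subset W$. □

Theorem 2.1 is a case in which three applications of (R1) suffice. Indeed, suppose that $\Omega_1$ is the strongly PSNC set there, and note that $J_{12}\subset J_{21}$. For $T\supset J_{12}\cup J_{22}$, the rules give successively
$$J_{22}\subset Z_1(T),\qquad J_{21}\subset Z_2(T),\qquad J_{11}\subset Z_1(T).$$
For $T=J$, (R2) then gives $Z_1(J)=Z_2(J)=J$. Theorem 2.8 allows derivations of any length and shows that they yield all valid rules. It also shows that, in every infinite-dimensional space, the limiting qualification condition is too weak to make the intersection of two SNC sets SNC.

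When $J_0=\emptyset$, every derivation must start from a strong PSNC assumption. Theorem 2.3 does not need one, since it can use the sizes of the defects. Linear bounds lead to the small-gain condition familiar from systems theory [1].

**Theorem 2.9.** *Let $J_0=\emptyset$, let $J_1,J_2$ partition $J$, and let $\Gamma$ be a nonnegative $J\times J$ matrix. The cones*
$$C_i=\{d\in P\mid d_j\le(\Gamma d)_j\ \text{ for all }j\in J_i\}\qquad(i=1,2)$$
*are independent if and only if the spectral radius $r(\Gamma)$ is less than one.*

*Proof.* Their intersection is $\{d\ge0\mid d\le\Gamma d\}$. If $r(\Gamma)<1$, such a vector satisfies $d\le\Gamma^nd\to0$. If $r(\Gamma)\ge1$, the intersection contains a nonnegative Perron–Frobenius eigenvector. □

**Example 2.10.** Let $X=X_1\times X_2\times X_3$ be Asplund, and consider, at a common point, the sets
$$\Omega_1=\{x\mid x_2=f(x_1,x_3)\},\qquad\Omega_2=\{x\mid x_1=g(x_2,x_3)\}.$$
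Suppose that $f$ and $g$ are Lipschitz, with constants $\alpha$ and $\beta$ in their first variables and $L$ in $x_3$. Varying one argument at a time in the definition of $\varepsilon$-normals shows that defect vectors $a$ of $\Omega_1$ and $b$ of $\Omega_2$ satisfy
$$a_1\le\alpha a_2,\quad a_3\le La_2,\qquad b_2\le\beta b_1,\quad b_3\le Lb_1 .$$
These bounds persist if we add to $f$ or $g$ a term $K\circ h$ with $h$ Lipschitz and $K$ compact linear, since $K^*$ maps weak-star null sequences to norm-null ones. If $\alpha\beta<1$, the defect cones are independent. Under the mixed qualification condition with respect to $\{1,2\}$, Theorem 2.3(b) then shows that $\Omega_1\cap\Omega_2$ is PSNC with respect to $\{3\}$.

This is not covered by Theorem 2.1. Take $X_j=\ell_2$, $f=\alpha x_1+x_3$ and $g=\beta x_2+x_3$, with $\alpha,\beta>0$. The defect cones are $\mathbb R_+(\alpha,1,1)$ and $\mathbb R_+(1,\beta,1)$. Neither set is strongly PSNC with respect to a nonempty index set. Even if $\mathcal H_i$ lists all GSNC properties of $\Omega_i$, we have $Z_i(J)=\emptyset$.

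We pass to mappings, using the reductions to intersections from [10, 15]. Two facts are immediate from the definitions. First, if $L$ is bounded and linear, $L(\Lambda)\subset\Lambda'$ and $w\in\Lambda$, then
$$L^*\widehat N_\varepsilon(Lw;\Lambda')\subset\widehat N_{\varepsilon\|L\|}(w;\Lambda). \tag{2.7}$$
Second, $(x_k^*,z_k^*)$ is a normal sequence for a cylinder $\Lambda\times Z$ exactly when $(x_k^*)$ is normal for $\Lambda$ and $\|z_k^*\|\to0$.

**Theorem 2.11.** *Let $X,Y$ be finite products of Asplund spaces, and let $F_i\colon X\rightrightarrows Y$ have closed graphs. Put $F=F_1+\dots+F_s$, and let $\bar y\in F(\bar x)$ and $Q\subset J_Y$. Suppose that*
$$S(x,y):=\Big\{(y_1,\dots,y_s)\ \Big|\ y_i\in F_i(x),\ \sum_iy_i=y\Big\}$$
*is inner semicompact at $(\bar x,\bar y)$. For each $(\bar y_i)\in S(\bar x,\bar y)$, write $\Delta_i=\Delta((\bar x,\bar y_i);\operatorname{gph}F_i)$ and assume that:*

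(i) *the cones $\{a\mid(a,0)\in\Delta_i\}$ are independent;*

(ii) *if $(x_i^*,0)\in N_Q((\bar x,\bar y_i);\operatorname{gph}F_i)$ for all $i$ and $\sum_ix_i^*=0$, then all $x_i^*=0$.*

*Then for every $(a,b)\in\Delta((\bar x,\bar y);\operatorname{gph}F)$ with $b_Q=0$ there are $(\bar y_i)\in S(\bar x,\bar y)$ and vectors $a^i$ such that $(a^i,b)\in\Delta_i$ and $(a,a^1,\dots,a^s)$ is balanced.*

*Proof.* Let $(x_k^*,y_k^*)$ be any normal sequence for $\operatorname{gph}F$, with base points $(x_k,y_k)$. Along a subsequence, some elements of $S(x_k,y_k)$ converge to a point $(\bar y_i)$. It lies in $S(\bar x,\bar y)$ because the graphs are closed. By (2.7), $(x_k^*,y_k^*,\dots,y_k^*)$ is normal at $(\bar x,\bar y_1,\dots,\bar y_s)$ for the intersection of the cylinders
$$\Omega_i:=\{(x,u_1,\dots,u_s)\mid u_i\in F_i(x)\}.$$

A defect vector of $\Omega_i$ vanishes in every $Y$-block except possibly the $i$th. In a balanced tuple all $Y$-blocks therefore vanish, and (i) gives independence. Likewise, if normal sequences for the $\Omega_i$ have a norm-null sum, all their $Y$-blocks are norm-null. So (ii) gives the limiting qualification condition. Theorem 2.3(a) now yields, along a subsequence,
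$$x_k^*=\sum_ix_{ik}^*,\qquad x_{ik}^*\xrightarrow{w^*}x_i^*,\qquad(x_{ik}^*,y_k^*)\text{ normal for }\operatorname{gph}F_i\text{ at }(\bar x,\bar y_i). \tag{2.8}$$

Apply this to a weak-star null sequence realizing $(a,b)$. Since $b_Q=0$, (ii) gives $x_i^*=0$ for all $i$. Take for $a^i$ the limits of $|x_{ik}^*|$ along a further subsequence. □

**Theorem 2.12.** *Let $X,Y,Z$ be finite products of Asplund spaces, and let $G\colon X\rightrightarrows Y$ and $F\colon Y\rightrightarrows Z$ have closed graphs. Let $\bar z\in(F\circ G)(\bar x)$, $Q\subset J_X$ and $R\subset J_Z$. Suppose that $S(x,z):=G(x)\cap F^{-1}(z)$ is inner semicompact at $(\bar x,\bar z)$. For each $\bar y\in S(\bar x,\bar z)$, let $\Delta_G$ and $\Delta_F$ be the defect cones of the graphs at $(\bar x,\bar y)$ and $(\bar y,\bar z)$, and assume that:*

(i) *if $(0,b)\in\Delta_G$ and $(b,0)\in\Delta_F$, then $b=0$;*

(ii) *if $(0,-y^*)\in N_Q((\bar x,\bar y);\operatorname{gph}G)$ and $(y^*,0)\in N_R((\bar y,\bar z);\operatorname{gph}F)$, then $y^*=0$.*

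*Then for every $(a,c)\in\Delta((\bar x,\bar z);\operatorname{gph}(F\circ G))$ with $a_Q=0$ and $c_R=0$ there are $\bar y\in S(\bar x,\bar z)$ and $b$ such that $(a,b)\in\Delta_G$ and $(b,c)\in\Delta_F$.*

*Proof.* Let $(x_k^*,z_k^*)$ be any normal sequence for $\operatorname{gph}(F\circ G)$. By inner semicompactness, closedness and (2.7), a subsequence of $(x_k^*,0,z_k^*)$ is normal for
$$(\operatorname{gph}G\times Z)\cap(X\times\operatorname{gph}F)$$
at $(\bar x,\bar y,\bar z)$, for some $\bar y\in S(\bar x,\bar z)$. The two cylinders have defect cones $\Delta_G\times\{0\}$ and $\{0\}\times\Delta_F$, which are independent by (i). If normal sequences for them have a norm-null sum, their $X$- and $Z$-blocks are norm-null. So (ii) gives the limiting qualification condition. Along a subsequence, Theorem 2.3(a) provides $y_k^*\xrightarrow{w^*}y^*$ such that
$$(x_k^*,-y_k^*)\text{ is normal for }\operatorname{gph}G,\qquad(y_k^*,z_k^*)\text{ is normal for }\operatorname{gph}F. \tag{2.9}$$
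For a weak-star null sequence realizing $(a,c)$, (ii) gives $y^*=0$. Take for $b$ a cluster point of $|y_k^*|$. □

Inverse images $G^{-1}(\Theta)$ are the case $Z=\{0\}$, $\operatorname{gph}F=\Theta\times\{0\}$. By (1.2) and the three-step argument following Theorem 2.8, Theorem 2.11 contains [15, Theorems 2.4 and 2.5], with $Q=\emptyset$ and $Q=J_Y$ respectively. In the same way, Theorem 2.12 contains [15, Theorems 2.2 and 2.11] with $Q=R=\emptyset$, and [15, Theorem 2.12] with $Q=\emptyset$ and $R=J_Z$.

## 3. Defect cones and generalized differentiation

Independence also governs the inclusion
$$N(\bar x;\Omega_1\cap\dots\cap\Omega_s)\subset N(\bar x;\Omega_1)+\dots+N(\bar x;\Omega_s). \tag{3.1}$$

**Theorem 3.1.** *Let $X$ be any product (1.1), and fix $\bar x\in X$, $Q\subset J$ and cones $C_1,\dots,C_s\subset P$. Then (3.1) holds for every admissible system if and only if $X$ is Asplund and the cones are independent.*

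*Proof.* For sufficiency, split a weak-star convergent normal sequence by Theorem 2.3(a) and pass to the limit. Necessity is Theorem 2.7(b). □

For GSNC assumptions $\mathcal H_i$, independence means that all $Z_i(J)=J$. The compactness assumptions of [15, Theorem 3.1] force a common defect vector of the two sets to vanish, so that theorem is a special case with $s=2$ and $Q=J$. Independence remains necessary when one of the sets is fixed.

**Theorem 3.2.** *Let $X$ be Asplund, let $\Omega_1$ be closed around $\bar x\in\Omega_1$ with $N(\bar x;\Omega_1)\ne X^*$, and let $C_2,\dots,C_s\subset P$ be cones. The following are equivalent.*

(a) *Inclusion (3.1) holds for all $\Omega_2,\dots,\Omega_s$ that contain $\bar x$, are closed around it, obey $\Delta(\bar x;\Omega_i)\subset C_i$, and satisfy the limiting qualification condition together with $\Omega_1$.*

(b) *The cones $\Delta(\bar x;\Omega_1),C_2,\dots,C_s$ are independent.*

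*Proof.* Theorem 3.1 shows that (b) implies (a). If (b) fails, apply Theorem 2.6 to a nonzero balanced tuple, with $d^0=0$. By (2.3), the resulting sets meet the requirements in (a). The left side of (3.1) is then $X^*$, while the right side is $N(\bar x;\Omega_1)$. □

For instance, take $s=2$ and $C_2=\{d\in P\mid d_{J\setminus A}=0\}$. A set as in Theorem 3.2 is then PSNC with respect to $A$ exactly when (3.1) holds, under the limiting qualification condition, for every locally closed partner that is strongly PSNC with respect to $J\setminus A$. The choice $C_2=\{d\in P\mid d_A=0\Rightarrow d=0\}$ gives the same statement with PSNC and strong PSNC interchanged.

Finally, the splittings of Section 2 give rules for both coderivatives.

**Theorem 3.3.** *Let $D^*$ stand for either $D_N^*$ or $D_M^*$.*

(a) *Under the assumptions of Theorem 2.11 with $Q=J_Y$, for all $y^*\in Y^*$,*
$$D^*F(\bar x,\bar y)(y^*)\subset\bigcup_{(\bar y_i)\in S(\bar x,\bar y)}\ \sum_iD^*F_i(\bar x,\bar y_i)(y^*).$$

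(b) *Under the assumptions of Theorem 2.12 with $Q=J_X$ and $R=J_Z$, for all $z^*\in Z^*$,*
$$D^*(F\circ G)(\bar x,\bar z)(z^*)\subset\bigcup_{\bar y\in S(\bar x,\bar z)}D_N^*G(\bar x,\bar y)\big(D^*F(\bar y,\bar z)(z^*)\big).$$

*Proof.* Relations (2.8) and (2.9) were proved for arbitrary normal sequences. Apply them to a sequence defining an element of the left side, and pass to the limit. They leave the $Y$-component in (a), and the $Z$-component in (b), unchanged. Norm convergence of that component is thus preserved when $D^*=D_M^*$. □

Theorem 3.3 contains [15, Theorems 3.2, 3.3 and 3.7]. The qualification conditions are the same, and the compactness assumptions made there imply our assumptions (i).

**Remark 3.4.** Inclusion (3.1) may hold for a particular system whose defect cones are not independent. In Asplund spaces it also follows from joint conditions on the sets, such as the metric inequality [11] or alliedness [12], and the step $\lambda>0$ in Theorem 2.3 verifies a condition of this kind. We do not weaken those conditions. Theorems 3.1 and 3.2 determine when bounds on the separate defect cones suffice. For the rules on mappings we claim sufficiency only.
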